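\documentclass[11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\title{\sf How Far Can a Microphone Array Hear in a Cuboid Room?\\ The Horizon of Sparse Measure Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The echoes in a room grow denser with time, until every sample of an impulse response is a mixture of many of them. We ask how long total variation minimization can keep locating the image sources that produce these echoes. Consider any cuboid room of volume $V$, and $M$ microphones placed at random in a ball of radius $r$ and sampling at a high frequency $f_s$. We show that, up to constants independent of the room, the answer is
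\[
T_M=\sqrt{\frac{M\,V f_s}{c_s^3\,\log(f_sr/c_s)}},
\]
where $c_s$ is the speed of sound and $M$ ranges from a logarithm to a small power of $f_sr/c_s$. Below this horizon all image sources are recovered exactly, and the mass misplaced by noise is at most proportional to the noise-to-signal ratio. Beyond it, a nonnegative measure lying mostly far from the image sources has the same mass and nearly the same recordings. The first statement rests on a dual certificate built one microphone at a time, and the second on a product of echo densities.
\end{abstract}

\section{Introduction}

\subsection{From separated echoes to dense reverberation}

Deleforge, Foy, Privat and Sprunck \cite{DFPS} proposed to hear the shape of a cuboid room by convex optimization. They represent the image sources of the room as a sparse measure, and estimate it from sampled, band-limited impulse responses with the Beurling LASSO (BLASSO). The walls can then be read off the recovered cloud \cite{S24}. Their simulations recover hundreds of image sources, and deteriorate in small rooms where the echoes crowd together. They prove no unconditional recovery guarantee.

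The crowding has a classical measure \cite{Kut}. At time $T$, the mean number of echoes per sample is
\[
\rho=\frac{4\pi c_s^3T^2}{Vf_s}.
\]
We call the time at which $\rho=1$ the \emph{mixing time}. Well after it, the individual recordings no longer display separate arrivals. A method that treats all channels jointly might still succeed there. We prove that the BLASSO does, and determine for how long.

\subsection{State of the art}

The uniqueness theorems of Dokmani\'c et al.\ \cite{Dok} and of Boutin and Kemper \cite{BK} take exact arrival times as their data. The gridless method of \cite{S22,DFPS} works on the samples themselves. In \cite{DFPS} it is related to the theorem of Duval and Peyr\'e \cite{DP}, whose hypothesis on a precertificate is examined numerically.

Following Cand\`es and Fernandez-Granda \cite{CFG}, guarantees with nearly minimal numbers of measurements have been obtained off the grid \cite{Tang,PKP,APS}. These results require independently drawn scalar measurements. Here all the samples of a channel depend on one microphone position, and counting a microphone as one draw would call for more microphones than sources. The closest geometry is that of Dossal, Duval and Poon \cite{DDP}, who sample a Fourier transform along radial lines. Their certificates need the projections of the spikes on each line to be separated, which for us would mean that no two echoes overlap.

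On a grid, random blocks of measurements are treated in \cite{BBW,ABB}. The hypotheses there include almost sure bounds on each block. For a room this would mean that every spherical shell one sample thick contains $O(1+\rho)$ image sources. That is false in general. In a cubic room, with source and microphone at rational positions, a single sphere can carry far more.

\subsection{Main contributions and organization of the article}

Write $f=f_sr/c_s$. We prove two results, each valid for every cuboid room, with no genericity assumption on its dimensions or on the source.
\begin{itemize}
\item If $M\ge C(1+\rho)\log f$, recovery is exact and stable (Theorem~\ref{thm:up}). After the mixing time, this means that $K$ image sources are recovered from $O(K\log f)$ samples in total.
\item If $M\le c\rho\log f$, localization by the convex criterion is unstable at a fixed signal-to-noise ratio (Theorem~\ref{thm:low}). The logarithm is therefore necessary for stability.
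\end{itemize}
Together they give the horizon $T_M$ (Corollary~\ref{cor}), which exceeds the mixing time by a factor of order $\sqrt{M/\log f}$.

Our certificate descends from the golfing scheme \cite{Gross,CP,PKP} and the randomized Kaczmarz method \cite{SV}. We clip both the residual and the back-projected signal, and follow a hyperbolic cosine potential as in \cite{Spe}. As a result only a second moment of the echo counts is needed. The obstruction is a Riesz-type product, similar in form to multiplicative back-projection in tomography \cite{GBH}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:up} and~\ref{sec:low} contain the proofs.

\section{Modeling of the inverse problem}\label{sec:model}

\subsection{The direct problem}

We choose units in which $c_s=r=1$, so that the sampling frequency is $f$, and put the origin at the center of the array. The microphone positions $z_1,\dots,z_M$ are independent, with a common probability density $p\in C_c^\infty(B(0,1))$. For example, $p$ may be concentrated in a thin spherical shell.

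The room has sides $L_1,L_2,L_3$ and volume $V=L_1L_2L_3$. The source is an interior point at distance at least $2$ from the origin. Its image sources \cite{AB} form a set $X_\infty\subset\{|x|\ge2\}$. In axes parallel to the walls, $X_\infty$ is a union of eight distinct translates of $2L_1\mathbb Z\times2L_2\mathbb Z\times2L_3\mathbb Z$. It has density $1/V$, and its points are at mutual distances at least some $\ell>0$.

As in the analysis of \cite{DFPS}, we keep finitely many image sources, all of which reach the array during the recording. For $T$ at least the distance to the source, let
\[
X=\{x_1,\dots,x_K\}=X_\infty\cap\{|x|\le T\},\qquad \psi^*=\sum_{k=1}^Ka_k\delta_{x_k},\quad a_k\ge0 .
\]
Rigid walls correspond to $a_k=1$. Each microphone records $N=\lceil f(T+3)\rceil$ samples through the ideal low-pass filter $\kappa(t)=\sin(\pi ft)/(\pi ft)$. Fix $0<r_{\min}\le1/2$ and let $\mathcal D=\{x:|x-z_m|\ge r_{\min}\text{ for all }m\}$. The observation operator of \cite{DFPS} acts on finite signed measures on $\mathcal D$ by
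\[
(\Gamma\psi)_{m,n}=\int\frac{\kappa(n/f-|x-z_m|)}{4\pi|x-z_m|}\,d\psi(x),\qquad 1\le m\le M,\quad 0\le n<N .
\]

\subsection{The convex programs and their scales}

We consider the noiseless problem and, for data $y=\Gamma\psi^*+e$, the BLASSO:
\begin{gather}
\min\{\tv\psi:\ \Gamma\psi=\Gamma\psi^*\},\tag{$\mathcal B_0$}\label{B0}\\
\min_\psi\ \tfrac12\|y-\Gamma\psi\|_2^2+\lambda\tv\psi.\tag{$\mathcal B_\lambda$}\label{Bl}
\end{gather}
Set
\[
\rho=\frac{4\pi T^2}{Vf},\qquad \Lambda=\frac f{2T},\qquad S=\frac{\sqrt{MK}}T .
\]
The number $S$ is the signal level for rigid walls. Indeed, the summed energy $\sum_k\|\Gamma\delta_{x_k}\|_2^2$ of the echoes is asymptotic to $3S^2/(16\pi^2)$ as $T,f\to\infty$. To measure localization errors, define
\[
\xi(x)=\Lambda(|x|^2,-2x)\in\R^4,\qquad \xi_k=\xi(x_k),\qquad q(x)=\min\Big\{1,\ \min_k|\xi(x)-\xi_k|^2\Big\}.
\]
The \emph{resolution cell} $B_k=\{x:|\xi(x)-\xi_k|\le1\}$ lies within distance $T/f$ of $x_k$. Outside these cells, $q=1$.

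\paragraph{Conventions.}
Fix $\delta>0$. The positive constants $C,c,C_0,\dots$ depend only on $p$, unless stated otherwise. All results are for $f\ge f_0$. The threshold $f_0$ and the symbols $O$ and $o$ may also depend on the room, the source, $\delta$ and $r_{\min}$, and in the lower bound on a tolerance $\varepsilon$. A quantity is \emph{negligible} if it is $O(f^{-n})$ for every $n$, uniformly in the remaining variables. We write $\hat x=x/|x|$.

\section{The horizon of the convex relaxation}\label{sec:main}

\paragraph{Recovery holds deep into the reverberation.}
For a measure $\psi$, put
\[
\Delta(\psi)=\big(\tv\psi-\tv{\psi^*}\big)_++\frac KS\,\|\Gamma(\psi-\psi^*)\|_2 .
\]

\begin{theorem}\label{thm:up}
Let $T\le f^{1-\delta}$ and $M\ge C_0(1+\rho)\log f$. With probability at least $1-f^{-10}$, the following holds for all amplitudes $a_k\ge0$ and all finite signed measures $\psi$ on $\mathcal D$:
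\begin{equation}\label{eq:main}
\int q\,d|\psi|+\max_k|\psi(B_k)-a_k|\le C\Delta(\psi).
\end{equation}
On the same event:
\begin{enumerate}
\item[(i)] $\psi^*$ is the unique solution of \eqref{B0};
\item[(ii)] if $\varepsilon>0$, $\|e\|_2\le\varepsilon S$ and $\lambda=\varepsilon S^2/K$, every solution $\psi$ of \eqref{Bl} satisfies $\Delta(\psi)\le C\varepsilon K$.
\end{enumerate}
\end{theorem}

The condition $T\le f^{1-\delta}$ makes the resolution cells small compared with the spacing of the image sources. It allows $\rho$ to be of order $f^{1-2\delta}$. For rigid walls, (ii) says that at most a fraction $C\varepsilon$ of the total mass $K$ falls outside the cells. The bound on each individual amplitude is informative only for $\varepsilon\ll1/K$.

\paragraph{With fewer microphones a phantom appears.}

\begin{theorem}\label{thm:low}
Let $a_k=1$ for all $k$, and let $0<\varepsilon<1$. Suppose that
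\[
1\le\rho\le4f^{1/12}\qquad\text{and}\qquad M\le c\,\varepsilon^3\rho\log f .
\]
With probability at least $1-\varepsilon$, there is a measure $\psi\ge0$ with
\[
\tv\psi=\tv{\psi^*},\qquad\|\Gamma(\psi-\psi^*)\|_2\le\varepsilon S,
\]
at least three quarters of whose mass lies at distance at least $c(\varepsilon V)^{1/3}$ from $X$.
\end{theorem}

For still denser echoes, a dimension count applies to every array.

\begin{proposition}\label{prop:dim}
If $\rho\ge4M$ and all $a_k>0$, then $\psi^*$ is not the unique solution of \eqref{B0}, wherever the microphones lie in $B(0,1)$.
\end{proposition}

\paragraph{The two bounds meet.}

\begin{definition}
In a room with rigid walls, the array \emph{hears up to time $T$ with tolerance $\varepsilon$} if $\psi^*$ is the unique solution of \eqref{B0}, and every $\psi$ with $\tv\psi\le K$ and $\|\Gamma(\psi-\psi^*)\|_2\le\varepsilon S$ satisfies $|\psi|(\mathcal D\setminus\bigcup_kB_k)\le K/2$.
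\end{definition}

\begin{corollary}\label{cor}
There is $\varepsilon_0\in(0,1)$, depending only on $p$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $2C_0\log f\le M\le f^{1/12}$, and set
\[
\boxed{T_M=\sqrt{MVf/\log f}.}
\]
The probability that the array hears up to time $T$ with tolerance $\varepsilon$ is at least $1-f^{-10}$ if $T\le cT_M$. It is at most $\varepsilon$ if $T\ge C\varepsilon^{-3/2}T_M$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:low} shows that data fit, total variation and positivity together do not localize the image sources stably. It does not say which near-optimal measure a particular solver returns. Nor does it limit estimators that use the lattice structure of $X$.
\end{remark}

\section{Proof of Theorem~\ref{thm:up}}\label{sec:up}

We first count image sources in shells (Lemmas~\ref{lem:count} and~\ref{lem:coul}) and bound the variance of a back-projected echo train (Lemma~\ref{lem:var}). We then construct an approximate certificate (Proposition~\ref{prop:cert}) and make it exact. Throughout, $\varrho=1+\rho$, $\Lambda\ge f^\delta/2$ and $K=O(f^3)$.

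\subsection{Image sources in thin shells}

Since $X_\infty$ is separated, comparing volumes gives, for all $t,r\ge0$ and $x'\in\R^3$,
\begin{equation}\label{eq:shell}
\#\{x\in X_\infty:\ ||x|-t|\le4,\ |x-x'|\le r\}=O((1+r)^2).
\end{equation}
The next lemma is the classical Poisson summation estimate. Put $\iota=1/200$.

\begin{lemma}\label{lem:count}
Let $t$ be large and $1\le R\le t^{1/2}$. Let $\chi$ range over a bounded subset of $C^\infty(\mathbb S^2)$. Let $P$ be smooth and supported within $O(1/R)$ of $t$, with $P^{(j)}=O(R^j)$ for each $j\ge0$. Then, uniformly for $|z|\le1$,
\[
\sum_{x\in X_\infty}\chi(\hat x)P(|x-z|)=\frac1V\int_{\mathbb S^2}\chi\ \int_0^\infty P(r)r^2dr+O(Rt^{1+\iota}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:shell}, replacing $\hat x$ with $(x-z)/|x-z|$ changes the sum by $O(t)$. Apply Poisson summation to $\Psi(x)=\chi(\hat x)P(|x|)$ on each of the eight translated lattices. The zero frequency gives the main term. The Fourier transform of a smooth density on $\mathbb S^2$ is $O(1/|\nu|)$ \cite[Ch.~VIII]{Stein}, so $\widehat\Psi(\nu)=O(t/(R|\nu|))$. Hence the frequencies $0<|\nu|\le Rt^{\iota/2}$ contribute $O(Rt^{1+\iota})$. Integration by parts gives $\widehat\Psi(\nu)=O(t^2R^{-1}(R/|\nu|)^n)$ for every $n$, so the others contribute $O(1)$.
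\end{proof}

\begin{lemma}\label{lem:coul}
For $x\in\R^3$, let $I(x)=\{k:||x_k|-|x||\le3\}$. Then
\[
\sum_{k\in I(x)}\frac1{1+\Lambda|x_k-x|}\le C\varrho .
\]
\end{lemma}

\begin{proof}
We may assume $t=|x|\le T+3$. At most one point has $|x_k-x|<\ell/2$, and it contributes at most $1$. By \eqref{eq:shell}, the points with $\ell/2\le|x_k-x|\le\alpha t+3$ contribute $O((1+\alpha t)/\Lambda)$. Fix $\alpha>0$, depending on the room and source, so that this is at most $o(1)+t/(\Lambda V)$.

The remaining points satisfy $2|x_k-x|\ge t(\alpha+|\hat x_k-\hat x|)$. Use Lemma~\ref{lem:count} with $R=1$ and $\chi(\omega)=(\alpha^2+|\omega-\hat x|^2)^{-1/2}$, whose integral is at most $4\pi$. Once $t$ exceeds a threshold independent of $f$, these points contribute at most $Ct/(\Lambda V)$. Below that threshold they contribute $O(1/\Lambda)$. Finally, $T/(\Lambda V)=\rho/(2\pi)$.
\end{proof}

\subsection{Back-projection from one microphone}

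Squared distances are affine in the lifted variable $\xi$. Write $\zeta=(1,z)$ and
\[
\sigma_z(\xi)=\zeta\cdot\xi+\Lambda|z|^2,\qquad \sigma_z(x):=\sigma_z(\xi(x))=\Lambda|x-z|^2 .
\]
Fix a real even Schwartz function $g$ with $\|g\|_2=1$ whose Fourier transform is supported in $1/2\le|\omega|\le1$. For $z$ with density $p$, set
\[
\Phi(\xi)=\E\,(g*g)(\zeta\cdot\xi),\qquad\xi\in\R^4.
\]
This is the characteristic function of $\omega\zeta$, where $\omega$ is independent of $z$ with density $\hat g^2/(2\pi)$. The law of $\omega\zeta$ has an even density in $C_c^\infty(\R^4)$. Thus $\Phi$ is an even Schwartz function with $\Phi(0)=1$. Its Hessian $Q=\nabla^2\Phi(0)$ is negative definite, and $\sup_{|\xi|\ge r}|\Phi|<1$ for each $r>0$.

Write $J\eta=(\eta,\nabla\eta)\in\R^5$. For $w=(w_0,w')\in\R\times\R^4$, the function $\Phi_w=w_0\Phi+(Q^{-1}w')\cdot\nabla\Phi$ satisfies $J\Phi_w(0)=w$. For a family $w=(w_k)\in(\R^5)^K$, define the echo train
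\[
Y_z^w(u)=\sum_k\Big[w_{k,0}\,g(u-\sigma_z(x_k))+(Q^{-1}w_k'\cdot\zeta)\,g'(u-\sigma_z(x_k))\Big].
\]
Its back-projection has mean
\begin{equation}\label{eq:mean}
\E\,(g*Y^w_z)(\sigma_z(\xi))=\sum_k\Phi_{w_k}(\xi-\xi_k).
\end{equation}
Since $|\xi_k-\xi_l|\ge2\Lambda\ell$ for $k\ne l$, all terms on the right except the nearest one are negligible for bounded $w$, as are their derivatives. Let $\bar g(u)=\max_{j\le3}\sup_{|u'|\le2}|g^{(j)}(u+u')|$.

\begin{lemma}\label{lem:var}
For each $x\in\R^3$ there are numbers $\gamma_k(x)\ge0$ with $\sum_k\gamma_k(x)\le C\varrho$ such that, for all $w$,
\[
\int\bar g(u)\,\E\,Y^w_z(\sigma_z(x)+u)^2\,du\le\sum_k\gamma_k(x)|w_k|^2 .
\]
\end{lemma}

\begin{proof}
Negligible multiples of $|w_k||w_l|$ can be absorbed in the weights, so we discard them. Let $L=\Lambda^{1/2}$. As $\bar g$ decays rapidly, it suffices to bound the expectation for each $|u|\le L$. Put
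\[
y_k=x_k-x,\qquad r_k=|y_k|,\qquad A_k(z)=\sigma_z(x_k)-\sigma_z(x)=\Lambda\big(r_k^2+2y_k\cdot(x-z)\big).
\]
Let $U_k$ be the $k$th term of $Y^w_z(\sigma_z(x)+u)$. If $k\notin I(x)$, then $|A_k|\ge\Lambda$ and $U_k$ can be discarded. We may thus assume $|x|\le T+3$ and restrict to $k\in I(x)$. The function $A_k$ is affine, with gradient of length $2\Lambda r_k$, so
\[
\E U_k^2\le C|w_k|^2/(1+\Lambda r_k).
\]
At the cost of a factor $2$, we treat separately the possible index with $r_k<\ell/2$, giving it weight $C$.

For two other indices, $\E U_kU_l$ can be discarded unless both of the following hold:
\begin{enumerate}
\item[(a)] $|y_l-\tau y_k|\le L/\Lambda$ for some $\tau$ with $1/2\le|\tau|\le2$;
\item[(b)] $|A_k(z)|\le2L$ and $|A_l(z)|\le2L$ for some $|z|\le1$.
\end{enumerate}
For (a), insert the Fourier representation of $g$. The expectation becomes an integral, over $1/2\le|\omega|,|\omega'|\le1$, of Fourier transforms of polynomial multiples of $p$ evaluated at $2\Lambda(\omega y_k+\omega'y_l)$. This vector has length at least $L$ when (a) fails. For (b), use the decay of $g$ and $g'$.

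Suppose that (a) and (b) hold. From
\[
A_l-\tau A_k=\Lambda(r_l^2-\tau r_k^2)+2\Lambda(y_l-\tau y_k)\cdot(x-z)
\]
and $|r_l^2-\tau^2r_k^2|\le CTL/\Lambda$, we get $|\tau-1|r_k^2\le CTL/\Lambda$. Hence $|x_l-x_k|\le CTL/(\Lambda r_k)$. Moreover, $x_l$ lies within $L/\Lambda\le\ell/4$ of the line through $x$ and $x_k$. For a given $k$, the number of such $l$ is therefore at most
\[
n_k=1+O\big(TL/(\Lambda r_k)\big).
\]
Keep only the pairs satisfying (a) and (b) in both orders, and use $2|U_kU_l|\le U_k^2+U_l^2$. This yields the weights $Cn_k/(1+\Lambda r_k)$. By Lemma~\ref{lem:coul} and \eqref{eq:shell}, their sum is at most
\[
C\varrho+O\Big(\frac{TL}{\Lambda^2}\sum_kr_k^{-2}\Big)=C\varrho+O(\rho\,\Lambda^{-1/2}\log f)\le C'\varrho.\qedhere
\]
\end{proof}

\subsection{A certificate built one microphone at a time}

For $v\in\R^{MN}$ define
\[
\eta_v(\xi)=\sum_{m,n}v_{m,n}\frac{\kappa(n/f-t_m)}{4\pi t_m},\qquad t_m=\sqrt{\sigma_{z_m}(\xi)/\Lambda}.
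\]
Then $\eta_v(\xi(x))=(\Gamma^*v)(x)$ on $\mathcal D$, and $\eta_v$ is smooth on the balls $|\xi-\xi_k|\le1$.

We use Freedman's inequality \cite{Fre}. If a martingale starts at $0$, has increments bounded by $r$, and has conditional variances summing to at most $\Sigma$, then its final value exceeds $\theta$ in modulus with probability at most $2\exp(-\theta^2/(2\Sigma+2r\theta))$.

\begin{proposition}\label{prop:cert}
Let $\theta>0$, and let $C_0$ be large enough in terms of $\theta$ and $p$. Under the hypotheses of Theorem~\ref{thm:up}, fix $b=(b_k)\in([-1,1]^5)^K$. With probability at least $1-f^{-15}$, there is $v\in\R^{MN}$ such that:
\begin{enumerate}
\item[(i)] every coordinate of $J\eta_v(\xi_k)-b_k$ is at most $2f^{-10}$ in modulus, for every $k$;
\item[(ii)] $\eta_v-\sum_k\Phi_{b_k}(\cdot-\xi_k)$ is bounded by $C\theta$ on $\xi(\mathcal D)$, and by $C\theta$ in $C^2$ on each ball $|\xi-\xi_k|\le1$;
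\item[(iii)] $\|v\|_2\le CK/S$.
\end{enumerate}
Here $C$ does not depend on $\theta$.
\end{proposition}

\begin{proof}
Write $[t]_B=\max(-B,\min(t,B))$. Set
\[
\beta=\frac1{\log f},\qquad s=\frac{100\log f}M,\qquad B=C_1\varrho,
\]
so that $s\beta M=100$ and $s\varrho\le100/C_0$. We choose $C_1$ large, and then $C_0$ much larger.

Start from $\eta^0=0$ on $\R^4$. Given $\eta^m$, let $w^m_k=(b_k-J\eta^m(\xi_k))/\beta$, and let $\bar w^m$ be obtained by applying $[\cdot]_1$ to each coordinate of $w^m$. Define
\begin{equation}\label{eq:iter}
F_{m+1}=s\beta\;g*\big[Y^{\bar w^m}_{z_{m+1}}\big]_B,\qquad \eta^{m+1}=\eta^m+F_{m+1}\circ\sigma_{z_{m+1}}.
\end{equation}
Let $\E_m$ denote expectation given $z_1,\dots,z_m$.

\medskip\noindent\emph{Step 1: one increment.}
Let $\mathcal N$ be the set of $\xi$ with $|\xi-\xi(x)|\le1$ for some $|x|\le T+4$. Fix such a pair $\xi,x$ and a multi-index $|\alpha|\le3$. Write $\partial^\alpha(\eta^{m+1}-\eta^m)(\xi)=s\beta D$, and put $\Sigma_m=\sum_k\gamma_k(x)|\bar w^m_k|^2\le C\varrho$. Then
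\begin{equation}\label{eq:inc}
|D|\le CB,\qquad \E_mD^2\le C\Sigma_m,\qquad\Big|\E_mD-\sum_k\partial^\alpha\Phi_{\bar w_k^m}(\xi-\xi_k)\Big|\le\frac{\Sigma_m}B .
\end{equation}
Indeed, $|\sigma_z(\xi)-\sigma_z(x)|\le2$ and $|\zeta^\alpha|\le1$. So $D$ is the integral of $[Y(\sigma_z(x)+u)]_B$ against a kernel bounded by $\bar g(u)$. The first bound follows, and holds on all of $\R^4$. The second follows from Cauchy--Schwarz and Lemma~\ref{lem:var}. The third follows from \eqref{eq:mean}, Lemma~\ref{lem:var} and $|t-[t]_B|\le t^2/B$.

\medskip\noindent\emph{Step 2: the residual becomes small.}
Let $\phi(t)=\cosh t-1$, and let $\Psi_m$ be the maximum of $\E\phi(w)$ over the $5K$ coordinates $w$ of $w^m$. In one step, $w$ becomes $w-sD$, with $D$ as in Step~1 at some $\xi_k$. By \eqref{eq:inc}, $s|D|\le1$ and
\[
|\E_mD-[w]_1|\le\Sigma_m/B+\epsilon_f,
\]
where $\epsilon_f$ is negligible. Taylor's formula gives
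\[
\phi(w-sD)\le\phi(w)-sD\sinh w+2s^2D^2\cosh w .
\]
Since $[w]_1\sinh w\ge\phi(w)$, we obtain
\[
\E_m\phi(w-sD)\le(1-s)\phi(w)+s\big((B^{-1}+Cs)\Sigma_m+\epsilon_f\big)(1+\phi(w)).
\]
We have $\Sigma_m\le C\varrho$ surely. We also have $\E\Sigma_m\le C\varrho\Psi_m$, because $[t]_1^2\le2\phi(t)$. Our choice of constants makes $(B^{-1}+Cs)\varrho$ as small as we wish. Consequently
\[
\Psi_{m+1}\le(1-s/2)\Psi_m+s\epsilon_f .
\]
As $\Psi_0\le\cosh(\log f)\le f$, this gives $\Psi_M\le2f^{-49}$. By Markov's inequality, all coordinates of $w^M$ are at most $f^{-10}$ in modulus, except with probability at most $f^{-20}$.

\medskip\noindent\emph{Step 3: the accumulated fluctuation is small.}
Put $W_k=s\beta\sum_{m<M}\bar w^m_k$, whose coordinates are bounded by $100$, and write
\[
\eta^M=\sum_k\Phi_{W_k}(\cdot-\xi_k)+\mathcal E .
\]
Fix $\xi\in\mathcal N$ and $|\alpha|\le2$. By \eqref{eq:inc}, $\partial^\alpha\mathcal E(\xi)$ is the sum of a bias, bounded by $C/C_1\le\theta$, and a martingale. The increments of the martingale and the sum of its conditional variances are bounded respectively by
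\[
Cs\beta B\le\frac{CC_1}{C_0\log f}\qquad\text{and}\qquad CMs^2\beta^2\varrho\le\frac C{C_0\log f}.
\]
For $C_0$ large, it exceeds $\theta$ in modulus with probability at most $f^{-40}$.

The set $\mathcal N$ has diameter $O(f^2)$, so it has an $f^{-3}$-net with $O(f^{20})$ points. The derivatives of $\mathcal E$ up to order three are at most $CB\le f^2$ everywhere. Hence, except with probability at most $f^{-19}$, all derivatives of $\mathcal E$ up to order two are bounded by $3\theta$ on $\mathcal N$. Evaluating $J\eta^M$ at $\xi_k$ and using Step~2 gives $|W_k-b_k|\le C\theta$. Thus
\begin{equation}\label{eq:close}
\Big\|\eta^M-\sum_k\Phi_{b_k}(\cdot-\xi_k)\Big\|_{C^2(\mathcal N)}\le C\theta .
\end{equation}

\medskip\noindent\emph{Step 4: energy.}
Let $Z_m=\int[Y]_B^2\,du$, where $Y$ is the echo train used in $F_m$. Then $Z_m\le B\|Y\|_1\le CBK$. Also $\E_{m-1}Z_m\le\E_{m-1}\|Y\|_2^2\le CK$, since the cross terms are bounded combinations of derivatives of $\Phi$ at $\xi_k-\xi_l$. Freedman's inequality gives $\sum_mZ_m\le CKM$, except with probability at most $2e^{-cM/B}\le f^{-20}$. On this event,
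\begin{equation}\label{eq:energy}
\sum_m\|F_m\|_{H^1(\R)}^2\le C(s\beta)^2KM\le CK/M .
\end{equation}

\medskip\noindent\emph{Step 5: realization by the recorded samples.}
All arrival times lie in $[1,T+1]$. Choose a cutoff $0\le\chi_T\le1$ equal to $1$ on $[1/2,T+3/2]$ and supported in $[1/4,T+2]$, with derivatives bounded independently of $T$. Set
\[
H_m(t)=4\pi t\,\chi_T(t)F_m(\Lambda t^2),\qquad v_{m,n}=H_m(n/f).
\]
Every nonzero sample of $H_m$ lies in the recording window.

The transform $\widehat F_m$ is supported in $[-1,1]$ and bounded by $Cs\beta K$. Let $|\omega|\le1$ and $|\nu|\ge\pi f$. On the support of $\chi_T$, the phase $\omega\Lambda t^2-\nu t$ has first derivative at least $|\nu|/3$ and second derivative at most $|\nu|$, in modulus. Repeated integration by parts gives $\widehat H_m(\nu)=O(s\beta KT^2|\nu|^{-j})$ for every $j$.

The series $\sum_nv_{m,n}\kappa(n/f-t)$ has Fourier transform $\mathbf 1_{|\nu|\le\pi f}\sum_{j\in\mathbb Z}\widehat H_m(\nu+2\pi fj)$. It therefore differs from $H_m$ in $C^2(\R)$ by $s\beta$ times a negligible quantity. For $t\ge0$ outside $[1/2,T+3/2]$, the value $F_m(\Lambda t^2)$ is also $s\beta$ times a negligible quantity, because $|[Y]_B|\le|Y|$ and $g$ is Schwartz.

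Summing over $m$, we find that $\eta_v-\eta^M$ is negligible on $\xi(\mathcal D)$, and negligible in $C^2$ on the balls $|\xi-\xi_k|\le1$. For $|x|>T+4$, both $\eta^M$ and $\sum_k\Phi_{b_k}(\cdot-\xi_k)$ are negligible at $\xi(x)$. With Step~2 and \eqref{eq:close}, this proves (i) and (ii).

For (iii), put $t_n=n/f$ and $u_n=\Lambda t_n^2$. For $t_n\le T+2$ we have $t_n/T\le u_{n+1}-u_n\le3$. Hence the numbers $t_n/T$ with $u_n$ in a given unit interval sum to at most $4$. It follows that
\[
\sum_nv_{m,n}^2\le CT^2\sum_{j\in\mathbb Z}\sup_{[j,j+1]}F_m^2\le CT^2\|F_m\|_{H^1}^2 .
\]
By \eqref{eq:energy}, $\|v\|_2^2\le CT^2K/M=CK^2/S^2$.
\end{proof}

\subsection{From certificates to recovery}

The passage from exact certificates to error bounds follows \cite{CFG2,ADG}.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Apply Proposition~\ref{prop:cert} to the target $b_k=(1,0)$ for all $k$, and to each of the $5K$ coordinate vectors of $(\R^5)^K$. All these applications succeed together with probability at least $1-f^{-10}$.

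The values $(J\eta_v(\xi_k))_k$ obtained for the coordinate vectors form a $5K\times5K$ matrix within $2f^{-10}$ of the identity in each entry. We can therefore make (i) exact for each of our targets, by adding a combination of these $5K$ vectors $v$ with coefficients of total size $O(f^{-7})$. Properties (ii) and (iii) persist.

Let $v$ be the corrected vector for the first target. Choose $r_0\le1$ so that $\Phi\ge1/2$ and $\nabla^2\Phi\preceq Q/2$ on $|\xi|\le r_0$. Fix $\theta$ small in terms of $p$. Taylor's formula gives $0\le\eta_v(\xi)\le1-c|\xi-\xi_k|^2$ for $|\xi-\xi_k|\le r_0$. On the rest of $\xi(\mathcal D)$, (ii) gives $|\eta_v|\le1-c$. Thus
\[
(\Gamma^*v)(x_k)=1\ \text{ for all }k,\qquad|\Gamma^*v|\le1-cq\ \text{ on }\mathcal D .
\]
For every $\psi$, it follows that
\begin{equation}\label{eq:breg}
0\le c\int q\,d|\psi|\le\tv\psi-\tv{\psi^*}-\langle v,\Gamma(\psi-\psi^*)\rangle\le C\Delta(\psi).
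\end{equation}
Let $v^k$ be the corrected vector whose only nonzero target is the value $1$ at $\xi_k$. Taylor's formula and (ii) give $|\Gamma^*v^k-\mathbf 1_{B_k}|\le Cq$. Hence
\[
|\psi(B_k)-a_k|\le|\langle v^k,\Gamma(\psi-\psi^*)\rangle|+C\int q\,d|\psi|\le C\Delta(\psi).
\]
This proves \eqref{eq:main}. If $\Delta(\psi)=0$, then $\psi$ is carried by $X$ and has amplitudes $a_k$. This proves statement (i) of the theorem.

Finally, let $\psi$ solve \eqref{Bl}, and put $d=\|y-\Gamma\psi\|_2$. Comparison with $\psi^*$ gives
\[
\tfrac12d^2+\lambda(\tv\psi-\tv{\psi^*})\le\tfrac12\varepsilon^2S^2 .
\]
In particular $\tv\psi-\tv{\psi^*}\le\varepsilon K/2$. By \eqref{eq:breg}, $\tv{\psi^*}-\tv\psi\le C(K/S)(d+\varepsilon S)$. Substituting this gives $d\le C\varepsilon S$, and so $\Delta(\psi)\le C\varepsilon K$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:low}, Proposition~\ref{prop:dim} and Corollary~\ref{cor}}\label{sec:low}

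We remove the image sources in a narrow cone and replace them with a density in the opposite cone. At a point $x$, this density is a normalized product, over the microphones, of the echo densities at the times when sound from $x$ would arrive. On a sphere centered at one microphone, that microphone's factor is constant, and we show that the other factors average out.

Under the hypotheses of Theorem~\ref{thm:low}, we have $f^{1/2}=O(T)$, $T\le f^{3/4}$ and $\rho=O(T^{2/13})$. In particular Lemma~\ref{lem:coul} applies, and $K=(1+o(1))\rho fT/3$.

\subsection{Fluctuations of the echo density}

Fix a finite smooth partition of unity on $\mathbb S^2$ whose members are nonnegative, nonzero and supported in caps of angular radius $1/100$. Fix $\vartheta\in C_c^\infty((1/4,1))$ with $0\le\vartheta\le1$ and $3\int\vartheta(r)r^2dr\ge9/10$. Fix an even smooth probability density $\varphi$ supported in $[-1,1]$, and write $\varphi_h=h^{-1}\varphi(\cdot/h)$. The constant $h\in(0,1)$ will be chosen in terms of $\varepsilon$.

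Until the last step we work with one member $\chi$ of the partition, whose cap has center $e_0$. Define
\begin{gather*}
n_z(u)=\sum_k\chi(\hat x_k)\varphi_h(u-\sigma_z(x_k)),\\
\mathcal U=\{x:\ |x|/T\in\operatorname{supp}\vartheta,\ -\hat x\in\operatorname{supp}\chi\}.
\end{gather*}
For $x,x'\in\mathcal U$, let $\bar n(x)=\E\,n_z(\sigma_z(x))$, and let $\mathcal C(x,x')$ be the covariance of $n_z(\sigma_z(x))$ and $n_z(\sigma_z(x'))$.

\begin{lemma}\label{lem:cov}
The following hold uniformly for $x\in\mathcal U$ and for spheres $\mathcal S$ centered in $B(0,1)$:
\[
\bar n(x)=(1+o(1))\frac{\|\chi\|_1|x|}{2\Lambda V}\ge c\rho,\qquad \mathcal C(x,x)\le\frac{C\rho}h,\qquad\frac1{T^2}\int_{\mathcal S\cap\mathcal U}|\mathcal C(x,x')|\,d\mathcal S(x')\le f^{-1/100}.
\]
\end{lemma}

\begin{proof}
Let $R=T^{1/3}$ and $H=f/R$, and split $\varphi_h=\varphi_H+\varphi^\circ$. A lattice point $x_k$ contributes to either part at $u=\sigma_z(x)$ only if
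\begin{equation}\label{eq:supp}
\big||x_k-z|-|x-z|\big|\le C/R .
\end{equation}
Every point of $X_\infty$ with this property belongs to $X$ and has its index in $I(x)$. By Lemma~\ref{lem:count}, $\#I(x)\le CT^2/V$.

Lemma~\ref{lem:count} with $P(r)=\varphi((\sigma_z(x)-\Lambda r^2)/H)$ evaluates the part coming from $\varphi_H$. Uniformly in $z$,
\begin{equation}\label{eq:split}
n_z(\sigma_z(x))=\frac{\|\chi\|_1|x|}{2\Lambda V}+O(\rho T^{-1/3+\iota})+Z(x),
\end{equation}
where
\[
Z(x)=\sum_{k\in I(x)}\chi(\hat x_k)\,\varphi^\circ(\sigma_z(x)-\sigma_z(x_k)).
\]
In each nonzero term, the argument of $\varphi^\circ$ is affine in $z$, with gradient $b_k(x)=2\Lambda(x_k-x)$. This vector has length between $f/3$ and $2f$, and direction within $1/100$ of $e_0$.

We have $\|\varphi^\circ\|_1\le2$ and $\|\varphi^\circ\|_2^2\le C/h$. Moreover $\varphi^\circ$ has a compactly supported primitive of $L^1$ norm at most $2H$. Let $A,A'$ be two affine functions of $z$ with gradients as above, and let $\alpha$ be the sine of the angle between the gradients. The density of $A$ is at most $C/f$, and its derivative is at most $C/f^2$. The joint density of $(A,A')$ is at most $C/(f^2\alpha)$, and its gradient is at most $C/(f^3\alpha^2)$. Direct estimation and one integration by parts give
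\begin{equation}\label{eq:ridge}
\begin{gathered}
|\E\varphi^\circ(A)|\le\frac C{fR},\qquad \E\varphi^\circ(A)^2\le\frac C{hf},\\
|\E\varphi^\circ(A)\varphi^\circ(A')|\le\frac C{f^2}\min\Big\{\frac1\alpha,\frac1{R\alpha^2}\Big\}.
\end{gathered}
\end{equation}
The first bound gives $\E Z(x)=O(\rho/R)$. With \eqref{eq:split}, this proves the first assertion.

The diagonal terms of $\E Z(x)^2$ sum to at most $C\rho/h$. Suppose that the terms of two indices $k\ne l$ are nonzero for the same $z$. By \eqref{eq:supp},
\[
(x_l-x_k)\cdot(x_l+x_k-2z)=O(T/R).
\]
The second vector has length at least $T/3$ and direction within $1/50$ of $e_0$. Since $|x_l-x_k|\ge\ell$, the sine of the angle between $x_l-x_k$ and $b_k(x)$ is at least $1/2$. As $b_l-b_k=2\Lambda(x_l-x_k)$, we get $\alpha\ge c|x_l-x_k|/T$. By \eqref{eq:ridge} and \eqref{eq:shell}, the off-diagonal terms sum to
\[
O\Big(\frac{T^2}{f^2R}\sum_{k\ne l\in I(x)}|x_k-x_l|^{-2}\Big)=O\Big(\frac{\rho^2\log T}R\Big)=o(1).
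\]
With \eqref{eq:split}, this proves the second assertion.

As $x'$ ranges over $\mathcal S\cap\mathcal U$, only $O(T^2)$ indices $l$ occur in $Z(x')$. Fix $k$ and $l$, and let $\alpha$ be the sine of the angle between $b_k(x)$ and $b_l(x')$. If $\alpha\le a$, then $x'$ is within $2Ta$ of the line through $x_l$ parallel to $b_k(x)$. The normals to $\mathcal S$ at points of $\mathcal U$ make an angle at most $1/20$ with this line. Hence these $x'$ cover an area at most $CT^2a^2$. Summing the last bound of \eqref{eq:ridge} over dyadic values of $a$, and then over $k$ and $l$, gives
\[
\frac1{T^2}\int_{\mathcal S\cap\mathcal U}|\E Z(x)Z(x')|\,d\mathcal S(x')=O\Big(\frac{\rho^2\log T}R\Big).
\]
By \eqref{eq:split}, Cauchy--Schwarz and the bounds on $\E Z$ and $\E Z^2$, we have $\mathcal C(x,x')-\E Z(x)Z(x')=O(\rho^2T^{-1/3+\iota})$. Finally, $\rho^2T^{-1/3+\iota}=O(T^{-1/39+1/200})=o(f^{-1/100})$.
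\end{proof}

\subsection{The phantom}

Define
\[
\mu=\sum_k\vartheta(|x_k|/T)\chi(\hat x_k)\delta_{x_k},\qquad G(x)=\vartheta(|x|/T)\frac{2\Lambda\chi(-\hat x)}{\|\chi\|_1|x|},
\]
and the nonnegative random measure on $\mathcal U$
\begin{equation}\label{eq:riesz}
d\nu(x)=G(x)\,\bar n(x)\prod_{m=1}^M\frac{n_{z_m}(\sigma_{z_m}(x))}{\bar n(x)}\,dx .
\end{equation}
Let $\mu_m$ and $\nu_m$ be the images of $\mu$ and $\nu$ under $\sigma_{z_m}$. They are measures on $\R$.

\begin{lemma}\label{lem:marg}
If $M\le c\,h\rho\log f$, then for each $m$,
\[
\E\|\nu_m-\mu_m*\varphi_h\|_2^2=o(K),\qquad\E\|\nu_m\|_2^2=O(K\rho),\qquad\E\|\nu_m-\mu_m\|_{H^{-1}}^2\le ChK .
\]
\end{lemma}

\begin{proof}
By symmetry we take $m=1$. Put $t=\sqrt{u/\Lambda}$. By the coarea formula, $\nu_1$ has density $n_{z_1}(u)\Theta(u)$, where
\[
\Theta(u)=\frac1{2\Lambda t}\int_{|x-z_1|=t}G(x)\prod_{m\ge2}\frac{n_{z_m}(\sigma_{z_m}(x))}{\bar n(x)}\,d\mathcal S(x).
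\]
Condition on $z_1$. The product has mean $1$. On the sphere, $|x|=t+O(1)$ and $\hat x=(x-z_1)/t+O(1/T)$ wherever $G$ or $\vartheta(t/T)$ is nonzero. So $\Theta(u)$ has conditional mean $\vartheta(t/T)+O(1/T)$.

Put $\tau=\mathcal C(x,x')/(\bar n(x)\bar n(x'))$. By independence, the products at $x$ and $x'$ have covariance $(1+\tau)^{M-1}-1$. Lemma~\ref{lem:cov} gives $|\tau|\le C/(h\rho)$. For $c$ small enough, the hypothesis on $M$ therefore yields
\[
|(1+\tau)^{M-1}-1|\le M|\tau|e^{M|\tau|}\le M|\tau|f^{1/200}.
\]
This estimate is the origin of the logarithm in the threshold. Since $G/(2\Lambda t)\le C/T^2$, the last assertion of Lemma~\ref{lem:cov} bounds the conditional variance of $\Theta(u)$ by
\[
CM\rho^{-2}f^{1/200-1/100}=o(1/\rho),
\]
uniformly in $z_1$ and $u$.

On the other hand, $\mu_1*\varphi_h(u)=(\vartheta(t/T)+O(1/T))\,n_{z_1}(u)$. Lemma~\ref{lem:coul} gives
\[
\E\|n_z\|_2^2\le\sum_{k,l}\E(\varphi_h*\varphi_h)(\sigma_z(x_k)-\sigma_z(x_l))\le\frac Ch\sum_k\sum_{l\in I(x_k)}\frac1{1+\Lambda|x_k-x_l|}=O(K\rho).
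\]
Since $T^{-2}=o(1/\rho)$, the first two assertions follow.

It remains to remove the smoothing. The decay of $\hat p$ and the separation of $X$ give
\[
\E|\hat\mu_1(\omega)|^2\le\sum_{k,l}|\hat p(2\Lambda\omega(x_k-x_l))|\le K\big(1+O(|\Lambda\omega|^{-4})\big).
\]
Also $|1-\hat\varphi(h\omega)|\le\min(2,h^2\omega^2)$. Hence
\[
\E\|\mu_1-\mu_1*\varphi_h\|_{H^{-1}}^2\le C\int\E|\hat\mu_1(\omega)|^2\,\frac{\min(4,h^4\omega^4)}{1+\omega^2}\,d\omega\le ChK+o(K).
\]
Together with the first assertion, this proves the third.
\end{proof}

\begin{lemma}\label{lem:data}
Let $\varsigma$ be a finite signed measure on $\{T/4\le|x|\le T\}$, and let $\varsigma_m$ be its image under $\sigma_{z_m}$. Then $\|\Gamma\varsigma\|_2^2\le CT^{-2}\sum_m\|\varsigma_m\|_{H^{-1}}^2$.
\end{lemma}

\begin{proof}
Let $v\in\R^N$ be a unit vector, and put $P(t)=\sum_nv_n\kappa(n/f-t)$. Then $\|P\|_2^2=1/f$ and $\|P'\|_2^2\le\pi^2f$. Take a fixed cutoff $\tilde\vartheta$ equal to $1$ on $[1/5,2]$ and supported in $[1/6,3]$. Define $F(\Lambda t^2)=\tilde\vartheta(t/T)P(t)/(4\pi t)$ for $t>0$, and extend $F$ by zero. On its support, $d(\Lambda t^2)/dt$ is comparable to $f$, so $\|F\|_{H^1}\le C/T$. Since $\sum_nv_n(\Gamma\varsigma)_{m,n}=\int F\,d\varsigma_m$, the result follows by duality.
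\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Sum the measures $\mu$ and $\nu$ over the partition of unity, and call the sums $\bar\mu$ and $\bar\nu$. Then $0\le\bar\mu\le\psi^*$ and $\tv{\bar\mu}\ge(9/10-o(1))K$. Take $h$ to be a small multiple of $\varepsilon^3$. For a small enough constant in the theorem, Lemma~\ref{lem:marg} applies. With Lemma~\ref{lem:data}, it gives
\[
\E\|\Gamma(\bar\nu-\bar\mu)\|_2^2\le ChS^2\le\varepsilon^3S^2/12,\qquad\E\|\Gamma\bar\nu\|_2^2=O(\rho S^2).
\]
So $\|\Gamma(\bar\nu-\bar\mu)\|_2\le\varepsilon S/2$ with probability at least $1-\varepsilon/3$.

We next equalize the masses. For each member of the partition, $\nu_1-\mu_1*\varphi_h$ has integral $\tv\nu-\tv\mu$. It is supported in an interval of length $O(\Lambda T^2)=O(K/\rho)$. By Cauchy--Schwarz and Lemma~\ref{lem:marg},
\[
\E\big(\tv{\bar\nu}-\tv{\bar\mu}\big)^2=o(K^2/\rho).
\]
Hence $\gamma=\tv{\bar\mu}/\tv{\bar\nu}$ equals $1+o(\rho^{-1/2})$ in probability, and $(\gamma-1)\|\Gamma\bar\nu\|_2=o(S)$ in probability. The measure
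\[
\psi=\psi^*-\bar\mu+\gamma\bar\nu
\]
is nonnegative and has mass $K$. It satisfies $\|\Gamma(\psi-\psi^*)\|_2\le\varepsilon S$ with probability at least $1-\varepsilon/3-o(1)$.

By \eqref{eq:riesz} and Lemma~\ref{lem:cov}, the expected density of $\bar\nu$ is at most $2/V$. Its expected mass within distance $c(\varepsilon V)^{1/3}$ of $X$ is therefore at most $\varepsilon K/30$, if $c$ is small. With probability at least $1-\varepsilon/3$, this mass is at most $K/10$. The mass of $\psi$ outside that neighborhood is then at least $(4/5-o(1))K\ge3K/4$.
\end{proof}

\subsection{Dimension count and horizon}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Since $\rho\ge4$, we have $T\to\infty$ with $f$. So $K=(1+o(1))\rho N/3>MN+1$. There is then a nonzero measure $\varsigma$ on $X$ with $\Gamma\varsigma=0$ and $\varsigma(X)=0$. For small $t>0$, the measure $\psi^*+t\varsigma$ is nonnegative, and has the same data and norm as $\psi^*$.
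\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\rho\log f=4\pi M(T/T_M)^2$. If $T\le cT_M$, then $C_0(1+\rho)\log f\le M$ and $T\le f^{3/4}$. Theorem~\ref{thm:up} gives uniqueness, and bounds the mass outside the cells by $C\varepsilon K$. This is at most $K/2$ when $\varepsilon_0$ is small.

If $T\ge C\varepsilon^{-3/2}T_M$, then $\rho\ge1$ and $M\le c\varepsilon^3\rho\log f$. When $\rho\le4f^{1/12}$, we apply Theorem~\ref{thm:low}, noting that the cells have radius at most $T/f=o(1)$. Otherwise $\rho>4M$, and we apply Proposition~\ref{prop:dim}.
\end{proof}

\section{Conclusion and open issues}

For the measurement model of \cite{DFPS}, the convex relaxation locates the image sources of any cuboid room well after their echoes have merged. Its stable range grows like $\sqrt{M/\log f}$ times the mixing time. At the end of that range it recovers on the order of $MN/\log f$ sources from $MN$ samples.

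Several questions remain. For noiseless uniqueness alone, and for $M>f^{1/12}$, Theorem~\ref{thm:up} and Proposition~\ref{prop:dim} leave a factor $\log f$ in the number of microphones. Our constants and $f_0$ are not explicit, so the results give a scaling law and do not certify a particular device. The proofs use a smooth density of microphones, which excludes arrays lying exactly on a sphere. Our certificate is not the minimal norm one, so the non-degeneracy observed in \cite{DFPS} is not settled here. Finally, it would be useful to control the individual amplitudes at a fixed signal-to-noise ratio.

\end{document}
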